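\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\script}[1]{\mathcal{#1}}

\begin{document}

\title{Tit-for-Tat Without a Trusted Ledger\\ in Mobile Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper treats peer-to-peer scheduling for $K$ mobile users who download infinite files in a cell-partitioned network. Every download must be repaid by an upload, possibly to a third party. Any number of users may lie and collude, and there is no trusted ledger and no key infrastructure. A user can only identify the others in its cell and recognize the packets it receives. The \emph{exposure} of a protocol is the most that an honest user can ever be made to upload beyond what it downloads. If the honest users meet one another regularly, a local backpressure protocol has polynomial exposure. It gives them nearly the utility of the best lookahead schedule they could run alone, less a term proportional to the rate at which cheaters transmit. Under arbitrary mobility, the same guarantee holds with exposure $K^{O(\ell)}$ for schedules built from exchange rings of at most $\ell$ users. This growth is unavoidable against computationally unbounded cheaters. Every protocol that almost surely keeps honest rings trading at a fixed positive rate has worst-case exposure $K^{\Omega(\ell)}$ for $8\le\ell\le\sqrt K$, and $2^{\Omega(K)}$ when ring length is unrestricted. This holds even with randomization and messages of unlimited size.
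\end{abstract}

\section{Introduction}

Suppose $K$ mobile users each want a file that some of the others have cached. A user is willing to upload as long as it downloads an equal amount. Two users who meet rarely hold each other's files, so useful exchanges often form \emph{rings}: user 1 serves user 2, user 2 serves user 3, and so on back to user 1. The transfers of a ring take place at different times and locations, and no member sees all of them.

Neely \cite{neely-mobile}, building on \cite{neely-golubchik}, optimizes throughput utility in this setting under tit-for-tat constraints. Each user keeps a reputation queue, and links are scheduled according to differences in reputation. That work assumes that all users have agreed to follow the algorithm. The assumption is needed, since a user who always reports a large demand and a perfect reputation is served forever without uploading. Honest users could protect themselves by capping their net uploads. A single liar can then drive all of them to the cap, after which they cannot even serve each other.

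This paper asks when the assumption can be dropped. We want a protocol with two properties, whoever the cheaters are. First, an honest user should never upload more than $B$ packets beyond what it has downloaded. We call $B$ the \emph{exposure}. Second, the honest users should do about as well as they could in a network of their own. The exposure needed for this depends on the mobility.

\begin{itemize}
\item \emph{When honest users meet regularly, polynomial exposure suffices.} Suppose every two honest users share a cell at least once in every $D$ slots. They need not hold files for each other. Then a deterministic protocol with parameter $V\ge K(2D+1)$ has exposure $6K^2V$. Its long-run utility is within $2KT/V$ of the best $T$-slot lookahead schedule of the honest users, for each $T\le V$, apart from $24K$ times the rate at which cheaters transmit. Thus false messages alone have no long-run effect on this guarantee (Theorems \ref{thm:exposure} and \ref{thm:utility}).

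\item \emph{Under arbitrary mobility, exposure $K^{O(\ell)}$ suffices for rings of at most $\ell$ users.} The protocol is the same, except that it keeps a separate account for every possible ring.

\item \emph{No protocol does substantially better.} A protocol that almost surely keeps every active honest ring trading at a fixed positive rate has exposure $K^{\Omega(\ell)}$ for $8\le\ell\le\sqrt K$, and $2^{\Omega(K)}$ for $\ell=K$ (Theorem \ref{thm:lower}). Here the cheaters have unlimited computing power. The bound applies to every scheme that spreads reputations by word of mouth, however much it communicates.
\end{itemize}

The protocol replaces the single reputation queue by one queue per currency, and routes coins back to their issuers by backpressure \cite{tass}. It never tries to identify a cheater. The lower bound unrolls a ring into a long path whose users cannot tell that they are not on the ring. A commutator construction makes it possible to do this to exponentially many rings in turn, without disturbing those that come later.

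Several ingredients have earlier sources. Exchange rings are proposed in \cite{rings}. Currencies that users issue for themselves appear in \cite{stamps}\cite{turner-ross}, and the use of chance meetings in place of a trusted authority appears in \cite{capkun}. The flow control and the lookahead comparison follow \cite{neely-mobile}\cite{neely-universal}, and the shifted quadratic Lyapunov function follows \cite{huang-neely}. Covering graphs are a classical tool for impossibility proofs \cite{angluin}\cite{flm}, and the commutator construction adapts an idea from \cite{barrington}\cite{benor-cleve}.

Other work on cheating relies on tamper-resistant counters \cite{buttyan} or a central bank \cite{sprite}, or evaluates reputation rules by simulation \cite{feldman}. Throughput guarantees against corrupt nodes are known for routing between one sender and one receiver, using signatures \cite{abo}\cite{bunn}. Cryptography is known to be necessary for locating a faulty link on a path \cite{bgx}. Equilibrium versions of cooperation with local monitoring are studied in \cite{wolitzky}\cite{vilaca}. We know of no earlier utility guarantee for tit-for-tat scheduling with arbitrary cheaters and no trusted party, and of no earlier superpolynomial lower bound on exposure.

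\section{Basic Model}

Let $\script{K}=\{1,\ldots,K\}$ be the set of users. User $k$ wants a file with infinitely many packets, which is cached by the users in a set $\script{F}_k\subseteq\script{K}\setminus\{k\}$. A pair $(n,k)$ with $n\in\script{F}_k$ is a \emph{link}. A \emph{ring} is a simple directed cycle of links. Only user-to-user traffic is considered.

On each slot $t\in\{0,1,2,\ldots\}$ the users are partitioned into cells, and two users \emph{meet} if they share a cell. The sequence of partitions is arbitrary unless stated otherwise, and the protocol does not know it in advance. The users in a cell first broadcast any finite number of control messages to that cell. Then at most one of them transmits. A transmission by $n$ can deliver one packet over one link $(n,k)$ inside the cell. To decide who transmits, the users announce bids and are offered the channel in decreasing order of bid, with ties broken by index. This is the cell structure of \cite{neely-mobile} with unit rates.

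A user knows who is in its cell and who sent each message. It can tell a packet of its file from noise. It observes nothing outside its cell, and no keys are distributed in advance. Let $x_k(t)$ and $y_k(t)$ be the numbers of packets that user $k$ downloads and uploads on slot $t$, and define $\overline{x}_k(t)=\frac1t\sum_{\tau<t}x_k(\tau)$.

\subsection{Cheaters and Exposure}

An unknown set $\script{S}\subseteq\script{K}$ of \emph{honest} users follows the protocol. The remaining users are \emph{cheaters}. They share all their information, have unlimited computing power, and may say anything. They may also seize the channel out of turn, to send either a packet or noise. They cannot block the control messages of others. Let $J(t)$ be the number of transmissions that cheaters make before slot $t$ in cells that contain an honest user. Control messages are not counted in $J(t)$.

A protocol has \emph{exposure} at most $B$ if
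\begin{equation}\label{eq:exposure}
\mathbb{E}\Big[\sum_{\tau<t}\big(y_k(\tau)-x_k(\tau)\big)\Big]\le B
\end{equation}
for all $\script{S}$, all $k\in\script{S}$, all $t$, all mobility patterns, and all cheater strategies. The sum in \eqref{eq:exposure} is the \emph{net upload} of $k$.

Under \eqref{eq:exposure}, the cheaters together can take at most $|\script{S}|B$ more packets from the honest users than they give, in expectation. If everyone is honest, the net uploads sum to zero, so their expectations are also bounded below. Then \eqref{eq:exposure} enforces the tit-for-tat constraints of \cite{neely-mobile} in their exact form, with $\alpha_k=1$ and $\beta_k=0$.

\subsection{Optimization Objective}

User $k$ has a concave, non-decreasing utility function $\phi_k$ on $[0,1]$. Slopes are assumed to be bounded, and are scaled to be at most 1. Fix a ring length $\ell\in\{2,\ldots,K\}$.

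For a positive integer $T$, frame $r$ consists of the slots $rT,\ldots,rT+T-1$. A \emph{ring schedule} for this frame selects, for each slot and cell, at most one link between honest users in that cell. The selected links, counted with multiplicity, must split into rings of length at most $\ell$. The links of a ring may be used in any order. Define
\[
\Phi_r=\max\sum_{k\in\script{S}}\phi_k(x_k^*),
\]
where the maximum is over ring schedules and $Tx_k^*$ is the number of selected links into $k$. This benchmark knows $\script{S}$ and the whole frame in advance, and suffers no interference from cheaters. When $\ell=K$, the ring schedules are exactly the schedules in which each honest user uploads as much as it downloads during the frame.

Fix also a positive integer $D$. A member $i$ of a ring is a \emph{witness} for it in frame $r$ if $i$ meets every other member in every window of $D$ consecutive slots within $[\max(0,rT-2D),\,rT+T)$. Let $\widehat\Phi_r$ be defined like $\Phi_r$, using only rings that have a witness. If every two honest users meet in every window of $D$ slots, then $\widehat\Phi_r=\Phi_r$.

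\section{The Dynamic Algorithm}

The algorithm has a positive integer parameter $V$. Define
\[
\theta=3\ell V.
\]
Each packet is paid for with one \emph{coin}, which is only an entry in the records of the two users. Coins come in several currencies, and each currency has an \emph{issuer} who can create them at will.

If $k$ is not the issuer of currency $c$, let $H_k^c(t)$ be the number of coins of $c$ that $k$ has accepted before slot $t$, minus the number it has spent. If $k$ is the issuer, set $H_k^c(t)=\theta$ for all $t$. We call $H_k^c(t)$ a \emph{level}. A payment from $k$ to $n$ is \emph{permitted} if $k$ can spend the coin and $n$ accepts it, under one of the following two sets of rules.

\subsection{Personal Currencies}

This version requires $V\ge K(2D+1)$. Each user $i$ issues one currency and keeps the book for that currency only. The book holds a balance for every other user, initially zero.

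\begin{itemize}
\item (Reports) After paying $n$ with a coin of $i$, user $k$ reports the payment when it next meets $i$. The issuer handles reports in order. It \emph{executes} the payment if $k=i$ or the balance of $k$ is positive. It then debits $k$ and credits $n$, skipping any entry for itself. A user is always regarded as meeting itself.

\item (Confirmation) Whenever $i$ meets $n$, it states for each $k$ how many payments from $k$ to $n$ it has executed. Among the coins of $i$ that $n$ has accepted from $k$, those up to the largest number stated so far are \emph{confirmed}.

\item (Spending) A user can always spend its own currency. It can spend another currency if its confirmed coins of that currency outnumber those it has already spent.

\item (Acceptance) User $n$ accepts a coin of $i$ from $k$ if $H_n^i(t)<2\theta$ and at most $2D$ of the coins of $i$ that it has accepted from $k$ are unconfirmed.
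\end{itemize}

Thus an honest user never has more than $K(2D+1)\le V$ unconfirmed coins of any one currency.

\subsection{Ring Currencies}

This version needs no reports. There is one currency for each cyclic sequence of between 2 and $\ell$ distinct users, issued by its lowest-numbered member. Only the members keep a level for it, and it can pay only for a packet sent from one member to the next.

The issuer can always spend, and it accepts a coin if it has spent more coins than it has accepted. Any other member can spend if its level is positive, and accepts if its level is below $2\theta$. Each user handles at most $\sum_{j=1}^{\ell-1}(K-1)^j\le K^{\ell-1}$ currencies.

In both versions, every honest level stays in $[0,2\theta]$.

\subsection{The Drift-Plus-Penalty Algorithm}

Each honest user keeps a flow control queue $Q_k(t)$, with $Q_k(0)=0$. On every slot it acts as follows.

\begin{itemize}
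\item (Flow control) User $k$ chooses $\gamma_k(t)\in[0,1]$ to maximize $V\phi_k(\gamma)-Q_k(t)\gamma$.

\item (Announcements) User $k$ tells its cell the value $Q_k(t)$, its levels, and the currencies it can spend.

\item (Bids) User $n$ considers each link $(n,k)$ in its cell and each currency $c$ in which payment is permitted. Taking the announcements of $k$ at face value, it computes
\begin{equation}\label{eq:weight}
W_{nk}^c(t)=Q_k(t)+H_k^c(t)-H_n^c(t).
\end{equation}
It bids the largest of these weights if that weight is positive, and otherwise does not transmit.

\item (Transfer) If $n$ gets the channel, it sends the packet, names the currency, and records one accepted coin. A user that receives a packet spends one coin of the named currency, provided it can spend that currency on that link.

\item (Queue update) User $k$ sets
\[
Q_k(t+1)=\max[Q_k(t)+\gamma_k(t)-x_k(t),0].
\]
\end{itemize}

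Since $\gamma_k(t)=0$ whenever $Q_k(t)>V$, we have, as in \cite{neely-mobile},
\begin{equation}\label{eq:qbound}
Q_k(t)\le V+1\le 2V.
\end{equation}

Define a Lyapunov function over the honest users only:
\[
L(t)=\frac12\sum_{k\in\script{S}}\Big[Q_k(t)^2+\sum_c\big(H_k^c(t)-\theta\big)^2\Big].
\]
Let $\Delta(t)=L(t+1)-L(t)$. The \emph{value} of a cell is the largest weight \eqref{eq:weight} over permitted payments on links between two of its honest users, or zero if no such weight is positive. Let $W^*(t)$ be the sum of the values of all cells. A cell that contains an honest user is \emph{spoiled} if a cheater transmits in it or receives a packet in it. Let $\sigma(t)$ be the number of spoiled cells.

\begin{lem}\label{lem:drift}
Whatever the cheaters do,
\[
\Delta(t)\le|\script{S}|+\sum_{k\in\script{S}}Q_k(t)\gamma_k(t)-W^*(t)+4\theta\sigma(t).
\]
\end{lem}

\begin{IEEEproof}
For each user we have $|\gamma_k(t)-x_k(t)|\le1$, and at most one level changes, by one unit. Expanding the squares therefore gives second-order terms of total at most $|\script{S}|$. The first-order terms are $\sum_kQ_k(t)\gamma_k(t)$ and one term for each packet.

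A packet from an honest $n$ to an honest $k$, paid in currency $c$, contributes
\[
-Q_k(t)-(H_k^c(t)-\theta)+(H_n^c(t)-\theta)=-W_{nk}^c(t).
\]
This is also correct when one of them is the issuer. In a cell that is not spoiled, the highest honest bid wins, if there is one, and its receiver is honest. The cell thus contributes minus its value.

A spoiled cell contributes at most $\theta$, because at most one honest level changes. Its value is at most $2V+2\theta\le3\theta$. So it contributes at most $4\theta$ minus its value.
\end{IEEEproof}

\section{Algorithm Performance}

\subsection{Bound on Exposure}

\begin{thm}\label{thm:exposure}
For every mobility pattern and all cheater behavior, the net upload of an honest user never exceeds
\[
B=\begin{cases}6\ell VK&\text{with personal currencies,}\\ 6\ell VK^{\ell-1}&\text{with ring currencies.}\end{cases}
\]
\end{thm}

\begin{IEEEproof}
An honest user accepts one coin for each upload and spends at most one for each download. Its net upload is thus at most the sum, over currencies, of coins accepted minus coins spent. A currency issued by someone else contributes its level, which is at most $2\theta$. A ring currency issued by the user contributes at most zero.

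It remains to treat the user's own personal currency. The balances in its book are non-negative. Their sum is the number of executed payments from the issuer minus the number to the issuer. Hence the issuer's confirmed coins do not outnumber the coins it has spent. At most $V$ further coins are unconfirmed. So every currency contributes at most $2\theta=6\ell V$.
\end{IEEEproof}

\subsection{Honest Rings Keep Their Weight}

The next two lemmas show that cheaters cannot disable an honest ring by manipulating the currencies. Fix $T\le V$, a frame $r$, and a ring of at most $\ell$ honest users. With ring currencies, let $c$ be the currency of this ring. With personal currencies, assume the ring has a witness in frame $r$, and let $c$ be the currency of the witness.

\begin{lem}\label{lem:permit}
Let $(n,k)$ be a link of the ring and $t$ a slot of frame $r$. If $H_k^c(t)>V$ and $H_n^c(t)<2\theta$, then payment from $k$ to $n$ in currency $c$ is permitted.
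\end{lem}

\begin{IEEEproof}
A ring currency moves only between the members, who are all honest. So the issuer's spent coins exceed its accepted coins by the sum of the other members' levels. In particular, the issuer accepts whenever the payer has a positive level. The remaining conditions are immediate.

Now consider the personal currency of the witness $i$. User $k$ can spend it, since either $k=i$ or the level of $k$ exceeds its number of unconfirmed coins.

We claim that $i$ executes every payment that $k$ reports. This is clear if $k=i$. Otherwise, when $k$ spends its $j$th coin it has at least $j$ confirmed coins. The honest issuer has therefore already credited $k$ at least $j$ times. Only the reports of $k$ itself debit that account, so the balance is positive when the $j$th report is handled.

Suppose $t\ge2D$. A payment from $k$ to $n$ made before slot $t-2D$ is reported by slot $t-D-1$, because $k$ meets $i$ in $[t-2D,t-D)$. It is confirmed by slot $t-1$, because $n$ meets $i$ in $[t-D,t)$. There is at most one payment per slot, so at most $2D$ are unconfirmed. The same bound is trivial for $t<2D$. Hence $n$ accepts.
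\end{IEEEproof}

\begin{lem}\label{lem:ring}
Let $t_0=rT$. The ring has a subset of links on which payment in $c$ is permitted throughout frame $r$, and whose weights $W^c_{nk}(t_0)$ sum to at least the total of $Q_k(t_0)$ over all members of the ring.
\end{lem}

\begin{IEEEproof}
List the members as $v_0,\ldots,v_m$, where $v_0=v_m$ is the issuer and $v_j$ pays $v_{j+1}$. Let $h_j=H_{v_j}^c(t_0)$. Call $j$ \emph{low} if $h_j\le2V$, and \emph{high} if $h_j\ge2\theta-V$. The indices $0$ and $m$ are neither, since $\theta\ge6V$. Levels change by less than $V$ between any two slots of the frame. By Lemma \ref{lem:permit}, payment from $v_j$ to $v_{j+1}$ is permitted throughout the frame if $j$ is not low and $j+1$ is not high.

Let $b$ be the first low index, or $m$ if there is none. Let $a$ be the last high index before $b$, or $0$ if there is none. The payments from $v_j$ to $v_{j+1}$ with $a\le j<b$ are all permitted, and their weights sum to
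\[
\sum_{j=a}^{b-1}Q_{v_j}(t_0)+h_a-h_b.
\]
If $(a,b)=(0,m)$, then $h_a=h_b$ and this is the required total. Otherwise $h_a-h_b\ge\theta-2V\ge2\ell V$, which is at least the required total by \eqref{eq:qbound}.
\end{IEEEproof}

\subsection{Bound on Utility}

\begin{thm}\label{thm:utility}
Let $T\le V$ and $R$ be positive integers, let $t=RT$, and let $B$ be as in Theorem \ref{thm:exposure}. For every honest set $\script{S}$, every mobility pattern, and all cheater behavior, ring currencies give
\begin{align}
\sum_{k\in\script{S}}\phi_k(\overline{x}_k(t))\ge{}&\frac1R\sum_{r=0}^{R-1}\Phi_r-\frac{2|\script{S}|T}{V}\nonumber\\
&-\frac{24\ell J(t)}{t}-\frac{13\ell|\script{S}|B}{t}.\label{eq:utility}
\end{align}
Personal currencies, with $V\ge K(2D+1)$, give the same bound with $\widehat\Phi_r$ in place of $\Phi_r$.
\end{thm}

\begin{IEEEproof}
We write $\Phi_r$ for the benchmark of either version. Fix a frame, let $t_0=rT$, and take an optimal ring schedule with rates $x_k^*$. Apply Lemma \ref{lem:ring} to each of its rings. The retained links lie in distinct slot and cell pairs, with at most $|\script{S}|/2$ on any slot. Each weight changes by at most 3 per slot. Summing over the slots $\tau$ of the frame gives
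\[
\sum_\tau W^*(\tau)\ge T\sum_{k\in\script{S}}Q_k(t_0)x_k^*-\tfrac34|\script{S}|T(T-1).
\]
The flow control rule gives
\begin{align*}
&Q_k(\tau)\gamma_k(\tau)-V\phi_k(\gamma_k(\tau))\\
&\qquad\le Q_k(t_0)x_k^*+(\tau-t_0)-V\phi_k(x_k^*).
\end{align*}
Substituting both into Lemma \ref{lem:drift}, the terms $Q_k(t_0)x_k^*$ cancel and we obtain
\begin{align}
&L(t_0+T)-L(t_0)-V\sum_\tau\sum_{k\in\script{S}}\phi_k(\gamma_k(\tau))\nonumber\\
&\qquad\le2|\script{S}|T^2-VT\Phi_r+4\theta\sum_\tau\sigma(\tau).\label{eq:frame}
\end{align}

Before slot $t$, honest users receive at most $J(t)$ packets from cheaters. By Theorem \ref{thm:exposure}, they send at most $J(t)+|\script{S}|B$ packets to cheaters. Hence
\[
\sum_{\tau<t}\sigma(\tau)\le2J(t)+|\script{S}|B.
\]
Each user has at most $B/(2\theta)$ levels, so $L(0)\le|\script{S}|B\theta/4$. Sum \eqref{eq:frame} over the frames, use $L(t)\ge0$, and divide by $Vt$. This bounds the time average of $\sum_k\phi_k(\gamma_k(\tau))$ from below by the right side of \eqref{eq:utility}, with $12.75$ in place of $13$.

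Finally, the queue update and \eqref{eq:qbound} give $\frac1t\sum_{\tau<t}\gamma_k(\tau)\le\overline{x}_k(t)+2V/t$. By Jensen's inequality and the slope bound, passing to $\overline{x}_k(t)$ loses at most $2V|\script{S}|/t\le\ell|\script{S}|B/(4t)$.
\end{IEEEproof}

The first result in the introduction is the case $\ell=K$ with personal currencies.

The order of the term $24\ell J(t)/t$ cannot be improved. Let $\phi_k(x)=x$, and let the only links form an honest ring of length $\ell$, each link being available once per frame. A cheater who jams one fixed link makes one transmission per frame. Bounded exposure then bounds the total traffic on each following link in turn. So every protocol with bounded exposure loses $\ell$ packets per frame in the long run. In this worst-case sense, lying and counterfeiting harm the algorithm by at most a constant factor more than jamming does.

\subsection{Markov Mobility}

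Suppose the locations of the honest users form a finite, irreducible, aperiodic Markov chain, in which every two of them meet in some state. Consider randomized rules that select at most one honest link per cell as a function of the current state. Let $\phi^*_{\script{S}}$ be the largest steady-state utility among such rules that give each honest user equal upload and download rates. This is the tit-for-tat optimum of \cite{neely-mobile} for a network that contains only $\script{S}$.

\begin{cor}
Fix such a chain and $\epsilon>0$. Use personal currencies with $\ell=K$. For all sufficiently large $D$ and all $V\ge K(2D+1)$, with probability one,
\[
\liminf_{t\to\infty}\Big[\sum_{k\in\script{S}}\phi_k(\overline{x}_k(t))+\frac{24KJ(t)}{t}\Big]\ge\phi^*_{\script{S}}-\epsilon.
\]
\end{cor}

\begin{IEEEproof}
Run the optimal rule for one frame. By the law of large numbers, with probability tending to one as $T\to\infty$, all link counts are within $o(T)$ of their steady-state means. The selected links then split into rings and $o(T)$ simple paths, and deleting the paths leaves a ring schedule. So we can fix $T$ such that the steady-state mean of $\Phi_r$ is at least $\phi^*_{\script{S}}-\epsilon/3$.

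Times between meetings have geometric tails. Hence the probability that $\widehat\Phi_r\ne\Phi_r$ tends to zero as $D\to\infty$, and for large $D$ the mean of $\widehat\Phi_r$ is at least $\phi^*_{\script{S}}-2\epsilon/3$. For large $D$ we also have $T\le V$ and $2KT/V\le\epsilon/3$. The average of $\widehat\Phi_r$ over frames converges to its mean by the ergodic theorem, and Theorem \ref{thm:utility} gives the result.
\end{IEEEproof}

\section{A Lower Bound for Arbitrary Mobility}

Personal currencies work because each holder eventually hears from the issuer directly. Without such meetings, ring currencies keep an account for every route by which a coin might return. This section shows that no other use of second-hand information avoids the resulting exposure.

Only a weak form of efficiency is needed. A ring $v_1,\ldots,v_m$ of even length $m\ge4$ is \emph{active} on slot $t$ if, for every $j\equiv t\pmod 2$, users $v_j$ and $v_{j+1}$ are alone together in a cell. Here $v_{m+1}=v_1$. Each link of an active ring is available on every second slot.

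Fix $\rho>0$. A protocol is \emph{$(\ell,\rho)$-live} if the following holds. Suppose the honest users are the members of one ring of even length $m$, with $4\le m\le\ell$, and this ring is active on all slots after some time. Then, whatever the earlier mobility and cheater behavior, with probability one,
\begin{equation}\label{eq:live}
\liminf_{t\to\infty}\sum_{k\in\script{S}}\overline{x}_k(t)\ge\rho m.
\end{equation}
The cheaters have left for good in this situation, and the protocol may take as long as it likes to recover.

\begin{thm}\label{thm:lower}
Let $d\ge1$ and $w\ge2$ be integers with $K\ge4dw$ and $\ell\ge4d$. There are sets $\script{F}_k$ for which every $(\ell,\rho)$-live protocol has exposure at least
\[
\frac{\rho}{2}\,w^{d-1}
\]
under arbitrary mobility and computationally unbounded cheaters. The protocol may know all the sets $\script{F}_k$, use private randomness, and send messages of any finite length.
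\end{thm}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

Taking $w=3$ and $d=\lfloor K/12\rfloor$ gives exposure $2^{\Omega(K)}$ when $\ell=K$ and $\rho$ is fixed. Taking $w=\lfloor K/\ell\rfloor$ and $d=\lfloor\ell/4\rfloor$ gives $K^{\Omega(\ell)}$ when $8\le\ell\le\sqrt K$.

In the other direction, Theorem \ref{thm:utility} with $\phi_k(x)=x$ and $T=2$ shows that ring currencies are $(\ell,\frac12-\frac4V)$-live for $V>8$. Thus, for each fixed $\rho\in(0,\frac12)$ and $8\le\ell\le\sqrt K$, the smallest possible worst-case exposure is $K^{\Theta(\ell)}$ as $K\to\infty$.

The idea of the proof is as follows. Make many copies of a ring and join them end to end into a long path. Users far from the start of the path behave as they would on the ring, so liveness forces them to trade. Packets leave at the end of the path and none enter at the start. The users on the path therefore lose about $\rho$ packets each on average. Cheaters can make an honest user experience any position on this path.

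To repeat the attack, we must unroll one ring while the rings to be used later remain closed, even though they share links with it. The next lemma provides this for exponentially many rings.

\subsection{Unrolling One Ring Among Many}\label{sec:graph}

Let $m=4d$. Arrange $mw$ users in $m$ layers of size $w$, and write $(j,a)$ for user $a$ of layer $j$. There is a link from every user in layer $j$ to every user in layer $j+1$, cyclically, and there are no other links. Call this graph $G$. Any remaining users stay alone in their cells.

Let $\delta(1),\ldots,\delta(m)$ be the sequence
\[
d,\ldots,1,\quad1,\ldots,d,\quad d,\ldots,1,\quad1,\ldots,d.
\]
For a word $u\in\{1,\ldots,w\}^d$, let $C_u$ be the ring that visits user $(j,u_{\delta(j)})$ in layer $j$. This gives $M=w^d$ rings.

\begin{lem}\label{lem:group}
For each word $z$ and each integer $q\ge2$, one can assign an element of a finite group $\Gamma$ to each user of $G$ with the following property. The product along $C_u$, taken in layer order, is the identity for all $u\ne z$, and has order exactly $q$ for $u=z$.
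\end{lem}

\begin{IEEEproof}
Let $\Gamma$ be the group of invertible matrices modulo $q$ with rows and columns indexed by $\{-1,0,\ldots,d+1\}$. Let $E_{a,b}$ have a single 1 in position $(a,b)$, and define
\[
A=I+E_{-1,0},\qquad Z=I+E_{d,d+1}.
\]
For $1\le i\le d$, let $P_i(u_i)$ be the permutation matrix that swaps $i-1$ and $i$ if $u_i=z_i$, and the identity otherwise. Let
\[
U=P_d(u_d)\cdots P_1(u_1),
\]
so that $U^{-1}=P_1(u_1)\cdots P_d(u_d)$. Consider the product
\begin{equation}\label{eq:word}
(UA)(U^{-1}Z)(UA^{-1})(U^{-1}Z^{-1}).
\end{equation}
Write each bracket as $d$ factors, absorbing the constant matrix into the last one. The $j$th of the resulting $m$ factors depends on $u$ only through $u_{\delta(j)}$. Assign it to user $(j,u_{\delta(j)})$. The product along $C_u$ is then \eqref{eq:word}.

Let $p$ be the length of the longest common prefix of $u$ and $z$. The matrix $U$ sends index $0$ to index $p$. Indeed, the first $p$ swaps move it there, swap $p+1$ is absent, and later swaps do not involve $p$. Hence $UAU^{-1}=I+E_{-1,p}$, and \eqref{eq:word} equals
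\[
(I+E_{-1,p})(I+E_{d,d+1})(I-E_{-1,p})(I-E_{d,d+1}).
\]
This is $I$ if $p<d$. If $p=d$ it is $I+E_{-1,d+1}$, which has order $q$.
\end{IEEEproof}

\section{Conclusions}

Near-optimal tit-for-tat scheduling in a cell-partitioned network needs neither obedient users nor a trusted ledger, provided that the honest users meet one another regularly. Backpressure on self-issued currencies then keeps exposure polynomial, and cheaters can weaken the long-run guarantee only by transmitting. Under arbitrary mobility, the necessary exposure grows exponentially with the length of the exchange rings. Meetings between users who have no files for each other can therefore make an exponential difference.

The results have limits. They protect users who follow the protocol, but do not show that following it is a best response. They assume that identities within a cell cannot be forged. The lower bound concerns a loss limit that holds for all time. It does not exclude protocols whose users accept a loss that grows with time, or protocols that rely on computational hardness.

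\section*{Appendix --- Proof of Theorem \ref{thm:lower}}

Use the graph $G$ of Section \ref{sec:graph}, and number its $M$ special rings $C_1,\ldots,C_M$. Fix an $(\ell,\rho)$-live protocol and a number $\rho'\in(0,\rho)$.

Every cell below has at most two users. The \emph{transcript} of a meeting records the slot, the two identities, the messages, the bids, and any transmission. The \emph{history} of a user is the list of its transcripts. There are countably many finite histories. We may assume that an honest user draws each action with fresh randomness, from a distribution determined by what it has observed so far. To see this, replace any stored random choices by the conditional distribution of the next action given those observations. This does not change the distribution of any execution.

We first build an imaginary network in which many copies of each user run the protocol. We then show that cheaters can make one honest user experience the history of any chosen copy.

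A \emph{cover} is a finite directed graph $X$ whose vertices are labeled by users of $G$, with the same number $s(X)$ of vertices for each label. For every link $(a,b)$ of $G$, the edges from label $a$ to label $b$ form a perfect matching, and there are no other edges. The edges that lie over a ring of $G$ form vertex-disjoint cycles, called its \emph{lifts}.

Time is divided into $M$ phases. We construct covers $X_0=G,X_1,\ldots,X_M$, each with some edges marked as \emph{cut}. Each vertex of $X_i$ carries a random history through the end of phase $i$. The covers, cut edges, and phase lengths are deterministic. The following properties hold for $X_i$.

\begin{enumerate}
\item For each $j>i$, all lifts of $C_j$ have length $m$.
\item At most $s(X_i)\,i/(2M)$ edges are cut.
\item On each slot of phase $j\le i$, a vertex is either alone or meets the label that it would meet if $C_j$ were active. Each of its own actions has positive probability under the protocol, given its earlier observations. The two ends of an uncut edge have identical records of the meetings between their labels.
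\item The expected net upload, averaged over the vertices, is at least $i\rho'/(2w)$.
\end{enumerate}

These hold for $X_0$, with empty histories and no cut edges. Assume they hold for $X_{i-1}$.

\emph{Step 1: Reference runs.} Call a lift of $C_i$ in $X_{i-1}$ \emph{intact} if it has no cut edge. By property 1 there are $s(X_{i-1})$ lifts. By property 2, at least half are intact.

Let $\Sigma$ be an intact lift, and fix a possible value of the histories of its $m$ vertices. These histories occur with positive probability in a real execution whose honest set is $C_i$. Indeed, by property 3, the meetings they record on any slot form a matching among the users. A meeting between two labels of $C_i$ lies on an edge of $\Sigma$, so its two records agree. Every other meeting is with a cheater, who can recite its side of the transcript. Finally, all the honest actions have positive probability.

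The \emph{reference run} of $\Sigma$ continues the protocol from these histories with $C_i$ active forever. By liveness, \eqref{eq:live} holds with probability one in this run. By Fatou's lemma, the expected number of packets in its first $T$ slots is at least $\rho'mT$ for all large $T$. There are finitely many intact lifts, so we can choose one integer $q\ge2M$ such that $T=qm$ works for all of them. Each intact $\Sigma$ then has an edge $e(\Sigma)$ that carries at least $\rho'T$ packets in expectation during those slots. Phase $i$ lasts $T$ slots.

\emph{Step 2: The next cover.} Apply Lemma \ref{lem:group} to the word of $C_i$ and this $q$. For a vertex $v$, let $g(v)\in\Gamma$ be the element assigned to its label. The vertices of $X_i$ are the pairs $(v,h)$ with $v$ in $X_{i-1}$ and $h\in\Gamma$. Each edge $v\to v'$ gives the edges
\[
(v,h)\to(v',h\,g(v')),\qquad h\in\Gamma.
\]
These are cut if $v\to v'$ was cut. Vertex $(v,h)$ inherits the history of $v$, so the average net upload is unchanged.

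For $j>i$, the product along $C_j$ is the identity, which gives property 1. The product along $C_i$ has order $q$, so each lift of $C_i$ in $X_i$ has length $qm=T$.

On each of these long cycles that lies over an intact $\Sigma$, cut one edge over $e(\Sigma)$. This leaves a path $v_1,\ldots,v_T$, and the cut edge leads from $v_T$ to $v_1$. At most $s(X_i)/q\le s(X_i)/(2M)$ new edges are cut, which gives property 2. The paths contain at least half of the vertices whose labels lie on $C_i$. They thus contain at least a fraction $1/(2w)$ of all vertices.

\emph{Step 3: Running the phase.} Vertices off the paths stay alone. Generate each reference run slot by slot, drawing each of its transcripts from the protocol with fresh randomness. At the same time, extend the histories on each path over $\Sigma$ as follows. Number the slots of the phase $\tau=1,\ldots,T$, and let the edges be used on the slots prescribed by the active ring $C_i$.

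\begin{itemize}
\item Vertex $v_1$ is alone whenever it would meet its predecessor.
\item A meeting of $v_j$ and $v_{j+1}$ with $j<\tau$ gets a fresh transcript, drawn by running the protocol from their two histories.
\item A meeting of $v_j$ and $v_{j+1}$ with $\tau\le j<T$ copies the transcript of the corresponding meeting in the reference run.
\item Whenever $v_T$ would meet its successor, it records the corresponding reference transcript. No other vertex takes part in this meeting.
\end{itemize}

We claim that after $\tau$ slots, each $v_j$ with $j>\tau$ has the same history as its counterpart in the reference run. This holds for $\tau=0$. On slot $\tau$, such a vertex uses edge $j-1$ or edge $j$, where the cut edge is numbered $T$. Both indices are at least $\tau$, so it records the reference transcript, and the claim follows by induction. In particular, every copied transcript was drawn from exactly the histories of the vertices that record it. This gives property 3.

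Now add up the net uploads along one path during the phase. Packets between two of its vertices cancel. No packet enters the path, since $v_1$ never meets a predecessor and $G$ has no backward links. The packets that leave from $v_T$ are those carried by $e(\Sigma)$ in the reference run. So the expected total is at least $\rho'T$, and the path has $T$ vertices. The average over all of $X_i$ therefore rises by at least $\rho'/(2w)$, which gives property 4.

\emph{Step 4: The real attack.} By property 4, some vertex $v^*$ of $X_M$ has expected net upload at least $M\rho'/(2w)$. Let the user $k$ that labels $v^*$ be the only honest user. Use the deterministic mobility pattern in which $k$ has the meetings of $v^*$, and all other users are alone.

The cheaters simulate the entire construction, slot by slot. On each slot the construction makes a collection of draws that are independent given the past: one for each reference meeting and one for each fresh meeting. At most one of these draws enters the history of $v^*$. By Step 3, that draw runs the protocol between the current history of $v^*$ and one other history.

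The cheaters make this draw by actually meeting user $k$, with the appropriate cheater running the protocol from the other history. They observe the transcript, copy it wherever the construction requires, and make all other draws themselves. By induction on the slots, the history of user $k$ has the same distribution as that of $v^*$. Its expected net upload is therefore at least
\[
\frac{M\rho'}{2w}=\frac{\rho'}{2}\,w^{d-1}.
\]
Letting $\rho'$ increase to $\rho$ proves the theorem. \hfill$\blacksquare$

\end{document}
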